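\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,d}
\newcommand{\ellbar}{\underline{\ell}}
\newcommand{\xlo}{\underline{x}}
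\newcommand{\xhi}{\overline{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}

\title{A Polylogarithmic Bound on the Welfare Loss of Coincident Peak Pricing\\ in a Stochastic Game of Data Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ data centers, each charged for its load at the time when the aggregate load peaks. The loads follow the reflected controlled diffusion model of Carmona and Cui, with common coefficients, bounded controls, independent nondegenerate noises and a demand-response reward. The peak time is known only in hindsight, and every player can move it.

We prove that when the rate charged equals the marginal cost of capacity, the total cost of any closed-loop Nash equilibrium exceeds the optimum of a fully informed planner by at most $C(\log N)^5$ times the size of the largest data center. The constant does not depend on the background load. The bound extends to approximate equilibria, which exist at every accuracy. It follows from a price-taking theorem which holds for every price rule of bounded total mass, however discontinuous its dependence on the load paths.

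Two examples complement the result. In the first, the optimal cost differs from its mean field approximation by order $N^{1/3}$, and strategies using only each player's own load lose at least order $N^{1/2}$. In the second, the equilibrium loss stays bounded away from zero, so the bound is optimal up to the logarithmic factor.
\end{abstract}

\section{Introduction}

Grids are built for the highest load they must carry, and many system operators pass this cost on through coincident peak (CP) charges. A consumer pays in proportion to its own load at the time when the load of the whole system was largest. The economic case for such a charge is that of peak-load pricing \cite{Boiteux}, and it presumes that consumers take the peak time as given. Data centers put this presumption in doubt. They watch the system load, they react quickly, and together they can flatten it. On a flat load curve a very small change in one load can move the peak by hours, and each data center would like to move it to a moment when its own load is low. We ask how much this manipulation costs.

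\vskip 2pt
Our starting point is the model of Carmona and Cui \cite{CarmonaCui}. There, one data center controls a mean-reverting load, reflected at an operational floor, and collects a demand-response (DR) reward. The CP charge anticipates the future, so they replace it by a penalty on the running maximum of the data center's own load, and they characterize the value function as a viscosity solution. We keep their dynamics and running costs, take $N$ data centers, and restore the actual charge. The running maximum then has an exact role. The CP bills of all consumers add up to a multiple of the maximum of the aggregate load, so it is the \emph{planner} who faces a running-maximum control problem. Our main theorem says that the equilibria of the game nearly solve this problem.

\vskip 2pt
The game-theoretic studies of CP charges that we know of are set in discrete time. Baldick \cite{Baldick} examines their incentive properties. Chen, Sethuraman and Xu \cite{ChenSethuramanXu} solve a deterministic two-period game and find a significant loss of efficiency. Shah and Marden \cite{ShahMarden} compare the peaks produced by coincident and individual peak charges when schedules are chosen in advance. Zhang et al.\ \cite{Zhang} simulate learning dynamics and leave the welfare question aside. For other electricity tariffs, efficiency in large populations is studied in \cite{Paccagnan,TsitsiklisXu}.

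In continuous time, the usual route to large games is the mean field limit. Closed-loop equilibria are known to converge for continuous interactions \cite{Lacker}, with rates when the master equation has a smooth solution \cite{CDLR,ArneseLacker}. The peak time, however, is a discontinuous function of the load paths. Moreover, the mean field approximation of the total cost can itself be wrong by a power of $N$, as Proposition~\ref{pr:plateau} shows. We therefore compare the $N$-player game directly with the $N$-player planner.

\vskip 4pt
For this model we prove: (i) a price-taking theorem, by which the sum over all players of what they would gain if the price stopped reacting to them is $O((\log N)^5)$ in equilibrium, for every measurable price rule of bounded mass (Theorem~\ref{th:price}); (ii) the same bound on the total welfare loss, in units of the largest data center, when the price is a marginal cost, as in the CP tariff (Theorem~\ref{th:welfare}); and (iii) a lower bound of order one in an example (Proposition~\ref{pr:lower}). For equal sizes the loss per data center is thus $O((\log N)^5/N)$. We need no uniqueness or symmetry of the equilibrium, no convexity of the costs in the load, and no restriction on the horizon. We do need nondegenerate individual noises, and coefficients shared by all players or by a bounded number of classes. The upper bounds are stated for arbitrary strategy profiles, with an explicit term measuring the distance from equilibrium. We prove that approximate equilibria exist at every accuracy, and we do not address the existence of exact ones.

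\vskip 2pt
The proof starts from an idea of Fudenberg, Levine and Pesendorfer \cite{FLP} and of Al-Najjar and Smorodinsky \cite{AlNajjar}: when individual noises are independent, few players can have much influence on a common outcome. Here the squares of the influences have an essentially bounded sum, so a typical influence is at most about $N^{-1/2}$. Used directly, this suggests a total loss of order $N^{1/2}$. The new step is to show that the terms of this order cancel. We apply the influence bound to the solution of a stochastic Hamilton--Jacobi--Bellman equation in the sense of Peng \cite{Peng}, and to its derivatives. These derivatives can be singular at the load floor, and we control them with a Hardy inequality for coupled reflected loads.

\section{The Coincident Peak Game}

Fix $T>0$ and $N\ge2$. Let $\xi=(\xi^0,\xi^1,\dots,\xi^N)$ be the canonical Brownian motion under Wiener measure $\PP^0$, with augmented filtration $\FF=(\cF_t)_{t\le T}$. The component $\xi^0$, of any finite dimension, is a common noise such as the weather. The other components are scalar. Let $A$ be a compact interval and let $\cA$ be the set of $A$-valued progressively measurable processes.

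\subsection{Underlying state processes}

Let $\lambda\ge0$ and $\sigma>0$. Let $\Theta,\Pi,B$ be bounded processes, progressively measurable for the filtration of $\xi^0$. The load of data center $i$ solves
\[
dL^i_t=-\lambda(L^i_t-\Theta_t)\dd t+\sigma\dd\xi^i_t+dK^i_t,\qquad L^i_0=\ell_i,
\]
where $K^i$ is the minimal nondecreasing process keeping $L^i\ge\ellbar$. The initial loads are deterministic and satisfy $0\le\ell_i-\ellbar\le c_0\sqrt{\log N}$ for a fixed $c_0$. Bounded initial loads are a special case.

We use the weak formulation. A strategy profile $\delta=(\delta^1,\dots,\delta^N)\in\cA^N$ defines, by Girsanov's theorem, a measure $\PP^\delta\sim\PP^0$ under which $W^0=\xi^0$ and $W^i=\xi^i-\sigma^{-1}\int_0^\cdot\delta^i_t\dd t$ form a Brownian motion $W$. Thus
\begin{equation}\label{fo:load}
dL^i_t=\bigl[-\lambda(L^i_t-\Theta_t)+\delta^i_t\bigr]\dd t+\sigma\dd W^i_t+dK^i_t,
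\end{equation}
as in \cite{CarmonaCui}. The filtration $\FF$ is generated by $\xi^0$ and the loads, so strategies are arbitrary closed-loop functions of the observed history. In particular, a player who deviates faces the reactions of the others. Under $\PP^\delta$, every square-integrable $\FF$-martingale is a stochastic integral with respect to $W$.

\subsection{Cost Functionals and Equilibria}

The running cost is that of \cite{CarmonaCui}, with the DR reward included:
\[
f(t,\ell,\delta)=(a+b\ell)\delta+\frac\beta2\delta^2-\Pi_t(B_t-\ell)^+,\qquad a,b\in\RR,\quad\beta>0.
\]
A \emph{price rule} is an $\cF_T$-measurable random signed measure $\mu$ on $[0,T]$ whose total variation is at most a constant $\kappa$. Player $i$ minimizes
\[
J^i(\delta)=\EE^\delta\Bigl[\int_0^Tf(t,L^i_t,\delta^i_t)\dd t+\int_{[0,T]}L^i_t\,\mu(dt)\Bigr].
\]

\begin{definition}
The \emph{Nash gap} of player $i$ is $\eps_i(\delta)=J^i(\delta)-\inf_{\eta\in\cA}J^i(\eta,\delta^{-i})$. Its \emph{price-taking regret} is
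\[
\cR_i(\delta)=J^i(\delta)-\inf_{\eta\in\cA}\EE^\delta\Bigl[\int_0^Tf(t,L^{i,\eta}_t,\eta_t)\dd t+\int_{[0,T]}L^{i,\eta}_t\,\mu(dt)\Bigr],
\]
where $L^{i,\eta}$ solves \eqref{fo:load} with $\eta$ in place of $\delta^i$ and with the same Brownian motion $W^i$.
\end{definition}

A profile is a Nash equilibrium when all the gaps vanish. Appendix~\ref{se:existence} shows that $\sum_i\eps_i$ can always be made arbitrarily small. In $\eps_i$, a deviation changes the law of the price. In $\cR_i$, the price is frozen scenario by scenario, and it keeps its correlation with the player's own noise.

Throughout Sections 2--5, $C$ denotes a constant which depends only on $T,\lambda,\sigma,\ellbar,A,a,b,\beta,\kappa,c_0$ and the bounds on $\Theta,\Pi,B$.

\begin{theorem}[Price taking]\label{th:price}
For every $N\ge2$, every price rule and every profile $\delta\in\cA^N$,
\[
\sum_{i=1}^N\bigl(\cR_i(\delta)-4\eps_i(\delta)\bigr)^+\le C(\log N)^5 .
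\]
\end{theorem}

The proof occupies Sections \ref{se:state}--\ref{se:proof}. We first draw the consequence for welfare.

\subsection{The Planner's Running-Maximum Problem}

Give data center $i$ a size $w_i>0$, so that its actual load is $w_iL^i$ and its actual cost is $w_iJ^i$. The system load is
\[
S_t=D_t+\sum_{i=1}^Nw_iL^i_t .
\]
The background load $D$ is any continuous process adapted to $\xi^0$ with $\EE^0\sup_tD_t^2<\infty$. The cost of serving $S$ is $\Phi(S)$, where $\Phi:C([0,T])\to\RR$ is convex and $\kappa$-Lipschitz for the supremum norm. We call $\mu$ a \emph{marginal cost price} if, almost surely,
\begin{equation}\label{fo:subgradient}
\Phi(S')\ge\Phi(S)+\int(S'_t-S_t)\,\mu(dt)\qquad\text{for all }S'\in C([0,T]).
\end{equation}
The main example is the CP tariff. Given a nonempty closed set $\cT\subset[0,T]$ of eligible times, let $\tau$ be the first time at which $S$ attains its maximum over $\cT$. Then \eqref{fo:subgradient} holds with
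\begin{equation}\label{fo:CP}
\Phi(S)=\kappa\max_{t\in\cT}S_t,\qquad\int L^i_t\,\mu(dt)=\kappa L^i_\tau .
\end{equation}
Sums of monthly peaks, peaks of hourly averages, and convex nondecreasing Lipschitz functions of the peak are covered in the same way.

The planner observes everything, controls all the data centers, and minimizes
\[
\cC(\delta)=\EE^\delta\Bigl[\sum_{i=1}^Nw_i\int_0^Tf(t,L^i_t,\delta^i_t)\dd t+\Phi(S)\Bigr],\qquad\cC^*=\inf_{\delta\in\cA^N}\cC(\delta).
\]
For \eqref{fo:CP} with $\cT=[0,T]$, this is the $N$-dimensional version of the problem of \cite{CarmonaCui} with a linear peak penalty.

\begin{theorem}[Welfare loss]\label{th:welfare}
Let $\mu$ be a marginal cost price, for instance the CP tariff \eqref{fo:CP}. The planner has an optimal profile $\delta^*$, and every profile $\delta\in\cA^N$ satisfies
\[
\frac\beta2\sum_{i=1}^Nw_i\,\EE^\delta\!\int_0^T|\delta^i_t-\delta^{*i}_t|^2\dd t
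\le\cC(\delta)-\cC^*
\le4\sum_{i=1}^Nw_i\eps_i(\delta)+C(\log N)^5\max_iw_i .
\]
The constant $C$ does not depend on $N$, $D$ or the sizes, and depends on $\Phi$ only through $\kappa$.
\end{theorem}

\begin{proof}
Let $\eta\in\cA^N$ and $S^\eta=D+\sum_iw_iL^{i,\eta^i}$. Apply \eqref{fo:subgradient} with $S'=S^\eta$. The background load cancels, and we obtain
\begin{equation}\label{fo:duality}
\EE^\delta\Bigl[\sum_iw_i\int_0^Tf(t,L^{i,\eta^i}_t,\eta^i_t)\dd t+\Phi(S^\eta)\Bigr]\ge\cC(\delta)-\sum_iw_i\cR_i(\delta).
\end{equation}
Let $\delta'$ be a profile which, on each interval $[t_k,t_{k+1})$ of a finite grid, is a Borel function of $\xi_{\cdot\wedge t_k}$. The equation $\xi'=W+\sigma^{-1}\int_0^\cdot(0,\delta'_t(\xi'))\dd t$ can be solved one interval at a time, and the law of $\xi'$ under $\PP^\delta$ is $\PP^{\delta'}$. For $\eta=\delta'(\xi')$, the left side of \eqref{fo:duality} therefore equals $\cC(\delta')$. Such profiles are dense in $\cA^N$ for the norm of $L^2(dt\otimes\PP^0)$. The functional $\cC$ is continuous for this norm, because the controls are bounded and the Girsanov densities converge in $L^2$. Hence $\cC(\delta)-\cC^*\le\sum_iw_i\cR_i(\delta)$, and Theorem~\ref{th:price} gives the upper bound.

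For the lower bound, solve the Lipschitz backward equation (see \cite{EPQ})
\[
Y_t=\Phi(S)+\int_t^T\sum_{i=1}^N\min_{\alpha\in A}\bigl\{w_if(s,L^i_s,\alpha)+\sigma^{-1}U^i_s\alpha\bigr\}\dd s-\int_t^TU_s\cdot d\xi_s ,
\]
and let $\delta^{*i}$ be the minimizers. Then $\cC(\delta)-Y_0$ is the $\PP^\delta$-expected integral of the excess of the braces at $\delta^i$ over their minima, summed over $i$. It vanishes for $\delta=\delta^*$, and each excess is at least $\frac12\beta w_i|\delta^i-\delta^{*i}|^2$.
\end{proof}

\section{Regularity of the State Process}\label{se:state}

Until the end of Section~\ref{se:proof} we fix a price rule and a profile $\delta$. We write $\PP=\PP^\delta$, $\EE_t=\EE[\,\cdot\,|\cF_t]$ and $\Lambda=\log N$. Conditional expectations of random fields are taken in jointly measurable versions, using regular conditional probabilities.

We begin by removing the mean reversion. Put $X^i=\sigma^{-1}e^{\lambda t}(L^i-\ellbar)$, use the clock $\int_0^te^{2\lambda s}ds$, in which $\int e^{\lambda s}dW_s$ is a Brownian motion, and divide all costs by $\beta\sigma^2$. The drift of $X^i$ in the new clock is $\alpha^i=\sigma^{-1}e^{-\lambda t}(\delta^i+\lambda(\Theta_t-\ellbar))$, and we take it as the control. We keep the letters $t,T,W,f,\mu,\kappa$ for the transformed objects. The model becomes
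\begin{equation}\label{fo:X}
dX^i_t=\alpha^i_t\dd t+dW^i_t+dK^i_t,\qquad X^i\ge0,\qquad X^i_0\le C\sqrt\Lambda,\qquad\alpha^i_t\in A_t,
\end{equation}
and the cost of a player is the expectation of
\begin{equation}\label{fo:cost}
\int_0^Tf(t,X_t,\alpha_t)\dd t+\int X_t\,\mu(dt)+Q,\qquad f(t,x,\alpha)=\frac{\alpha^2}2+c_t(x)\alpha+r_t(x).
\end{equation}
Here $A_t\subset[-C,C]$ is a compact interval, $c_t$ is affine with coefficients bounded by $C$, and $|r_t(0)|+\|\partial_xr_t\|_\infty\le C$. These three objects are adapted to $W^0$. The variable $Q$ is the bill for the load $\ellbar$, and $|Q|\le C$. None of these data depend on $i$.

Next we discretize the price. Let $n$ be the least integer with $2^n\ge N^4$, and let $h=T2^{-n}$. On each cell $I$ of the partition of $[0,T]$ into intervals of length $h$, set $p_t=\mu(I)/h$. Then
\[
\int_0^T|p_t|\dd t\le\kappa,\qquad|p_t|\le\kappa/h .
\]
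For each dyadic interval $I$ of generation $0,\dots,n-1$, let $\psi_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Add one more index, with $\psi_I\equiv1$ and $|I|=T$, and call the index set $\cI$. For a continuous process $X$ put
\[
p_I=\int_0^T\psi_I(t)p_t\dd t,\qquad X_I(t)=\frac1{|I|}\int_0^t\psi_I(s)X_s\dd s .
\]
The Haar expansion of $p$, and the disjointness of the intervals of one generation, give
\begin{equation}\label{fo:haar}
p=\sum_{I\in\cI}\frac{p_I\psi_I}{|I|},\qquad\sum_{I\in\cI}p_I^2\le(n+1)\kappa^2\le C\Lambda .
\end{equation}

\begin{lemma}[Localization]\label{le:local}
There is an integer $2\le\xhi\le C\sqrt\Lambda$ with the following property. Let $X$ solve an equation of the form \eqref{fo:X} under some probability measure $\PP'\sim\PP$, and let
\[
\theta(X)=T\wedge\inf\Bigl\{t:\ X_t\ge\xhi\ \text{ or }\ \sum_{I\in\cI}X_I(t)^2\ge\xhi^4\Bigr\}.
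\]
Then
\[
\PP'(\theta(X)<T)\le N^{-4},\qquad\EE'\sup_tX_t^2\le C\Lambda,\qquad
\EE'\Bigl|\int X_t\,\mu(dt)-\int_0^Tp_tX_t\dd t\Bigr|\le\frac CN .
\]
\end{lemma}

\begin{proof}
By the Skorokhod formula, the oscillation of $X$ on an interval $I$ is at most $C|I|$ plus the oscillation of the driving Brownian motion. This gives the second bound. It also gives the third, since the expected Brownian modulus of continuity at scale $h$ is at most $Ch^{1/3}\le C/N$.

By Gaussian tails and a union bound, outside an event of probability $N^{-4}$ the oscillation of $X$ on every $I\in\cI$ is at most $C\sqrt{\Lambda|I|}$. Then also $\sup X\le C\sqrt\Lambda$. Within one generation, $|X_I(t)|$ is at most the oscillation on $I$ if $I\subset[0,t]$, is at most $\sup X$ if $I$ contains $t$, and vanishes otherwise. Each generation thus contributes at most $C\Lambda$ to $\sum_IX_I(t)^2$, and so does the extra index. The sum is at most $C\Lambda^2$, and it remains to take $\xhi/\sqrt\Lambda$ large enough.
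\end{proof}

The process
\[
k_t=1+\EE_t\int_t^T\frac{|p_s|}{\sqrt{s-t}}\dd s
\]
will serve as a random Lipschitz constant for our feedback controls. For $t\le t'\le T$ it satisfies
\begin{equation}\label{fo:k}
k_t\le\frac C{\sqrt h},\qquad
\EE_t\int_t^{t'}k_s\dd s\le C\sqrt{t'-t},\qquad
\EE_t\int_t^T\frac{k_s\dd s}{\sqrt{s-t}}\le C,\qquad
\EE\int_0^Tk_t^2\dd t\le C\Lambda .
\end{equation}
The first bound follows by splitting the kernel $s^{-1/2}$ at $s=h$, and the next two follow from Fubini's theorem. For the last one, use Jensen's inequality, the same splitting and Young's convolution inequality. The two pieces have $L^2(dt)$-norms at most $2\sqrt h\,\|p\|_2\le2\kappa$ and $\|p\|_1\sqrt{\log(T/h)}$.

We set $\xlo=4^{-n}$. The next estimate says that two loads with the same noise and nearly the same feedback are especially close to each other near the floor.

\begin{proposition}[Hardy inequality for coupled loads]\label{pr:hardy}
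Let $X,X'$ solve \eqref{fo:X} under $\PP$ with the same initial value and the same Brownian motion, and let $\Delta=X-X'$. Suppose that their drifts satisfy $|\alpha_t-\alpha'_t|\le Ck_t|\Delta_t|+e_t$ for a progressively measurable $e\ge0$. Then for every stopping time $\theta\le T$,
\[
\EE\int_0^\theta\frac{\Delta_t^2}{(X_t+X'_t+\xlo)^2}\dd t\le C\Lambda\,\EE\int_0^\theta e_t^2\dd t .
\]
\end{proposition}

\begin{proof}
We have $\Delta\le0$ when $K$ increases and $\Delta\ge0$ when $K'$ increases. Hence
\[
d\Delta^2=2\Delta(\alpha-\alpha')\dd t-2|\Delta|\dd(K+K').
\]
Choose $C_1\ge1$ such that $2|\Delta||\alpha-\alpha'|\le C_1k\Delta^2+e^2$, and put $Y_t=\int_0^t(C_1k\Delta^2+e^2)\dd s$. Then
\begin{equation}\label{fo:gap}
\Delta_t^2+2\int_0^t|\Delta|\dd(K+K')\le Y_t,\qquad\int_0^t|d\Delta^2|\le2Y_t,\qquad\int_0^t\Delta^2\dd s\le Y_t .
\end{equation}
Gronwall's lemma gives $Y_\theta\le\int_0^\theta e_s^2\exp(C_1\int_s^Tk)\dd s$. By \eqref{fo:k}, there is a length, independent of $N$, such that on any interval $[s,s']$ not exceeding it, $\EE_t\int_t^{s'}C_1k\le\frac12$ for all $t\in[s,s']$. Expanding the exponential in iterated integrals gives $\EE_s\exp(C_1\int_s^{s'}k)\le2$, which is Khasminskii's argument. Iterating over a bounded number of intervals, we get $\EE_s\exp(C_1\int_s^Tk)\le C$. Therefore
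\begin{equation}\label{fo:EY}
\EE Y_\theta\le C\,\EE\int_0^\theta e_t^2\dd t .
\end{equation}

Now let $\rho=X+X'+\xlo$ and $\phi(\rho)=\log(1+1/\rho)$. For $\rho\ge\xlo$ we have $0\le\phi\le C\Lambda$, $|\phi'|\le1/\rho$ and $\phi''\ge\rho^{-2}-1$. The process $\Delta$ has finite variation, and $d\langle\rho\rangle=4\dd t$. It\^o's formula for $\Delta^2\phi(\rho)$ gives
\[
2\EE\int_0^\theta\Delta^2\phi''(\rho)\dd t
=\EE\Bigl[\Delta_\theta^2\phi(\rho_\theta)-\int_0^\theta\phi(\rho)\dd\Delta^2
-\int_0^\theta\Delta^2\phi'(\rho)\bigl((\alpha+\alpha')\dd t+d(K+K')\bigr)\Bigr].
\]
Since $|\Delta|\le\rho$, we have $\Delta^2|\phi'|\le|\Delta|$. Also $\Delta^2|\phi'||\alpha+\alpha'|\le\Delta^2/\rho^2+C\Delta^2$. By \eqref{fo:gap},
\[
2\EE\int_0^\theta\frac{\Delta^2}{\rho^2}\dd t\le C\Lambda\,\EE Y_\theta+\EE\int_0^\theta\frac{\Delta^2}{\rho^2}\dd t .
\]
The last integral is at most $T$, so it can be absorbed, and \eqref{fo:EY} concludes the proof.
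\end{proof}

\section{Regularity of a Common Value Function}\label{se:value}

We construct one random field $V$ against which all the players will be measured. One may think of it as the value function of an additional data center which pays the price $p$ and has no effect on it, although we do not use this interpretation. Let
\[
H_t(y)=\min_{\alpha\in A_t}\Bigl\{\frac{\alpha^2}2+y\alpha\Bigr\},\qquad\bar p_t=\EE_tp_t .
\]
The minimizer is $H_t'(y)$, the projection of $-y$ onto $A_t$. It is bounded by $C$ and is $1$-Lipschitz in $y$. We shall solve
\begin{equation}\label{fo:SHJB}
-dV=\Bigl[\frac12V_{xx}+H_t(V_x+c_t(x))+r_t(x)+\bar p_tx\Bigr]dt-\sum_{j=0}^NZ^j(t,x)\dd W^j_t
\end{equation}
for $x\ge0$, with $V_x(t,0)=0$ and $V(T,x)=Q$. The coefficient $Z^j$ measures the influence of player $j$ on $V$.

\subsection{The Marginal Value}

We start with $u=V_x$. Let $(P_t)$ be the semigroup of Brownian motion killed at $0$.

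\begin{lemma}\label{le:u}
There is a progressively measurable field $u$, continuously differentiable in $x\ge0$, such that
\begin{equation}\label{fo:mild}
u(t,\cdot)=\EE_t\int_t^TP_{s-t}(F_s+p_s)\dd s,\qquad F_s=\partial_x\bigl[H_s(u(s,\cdot)+c_s)+r_s\bigr].
\end{equation}
It satisfies $u(t,0)=0$, $|u|\le C$ and $|u_x(t,\cdot)|+|F_t|\le Ck_t$.
\end{lemma}

\begin{proof}
The explicit kernel gives $\|\partial_xP_t\varphi\|_\infty+\|P_t\partial_x\varphi\|_\infty\le C_1t^{-1/2}\|\varphi\|_\infty$. For the second term one integrates by parts, and the kernel vanishes at the boundary. Iterate the right side of \eqref{fo:mild}, starting from $0$. Suppose that an iterate has Lipschitz constant at most $C_1k_t+C_2e^{\nu(T-t)}$ at time $t$. Since $|F|\le C(1+|u_x|)$, the third bound in \eqref{fo:k} shows that the next iterate has Lipschitz constant at most
\[
C_1k_t+C+CC_2\nu^{-1/2}e^{\nu(T-t)},
\]
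where $C$ does not depend on $C_2$ or $\nu$. For $\nu$ and $C_2$ large, the bound is preserved. All the iterates are then bounded by $\EE_t\int_t^T(Ck_s+|p_s|)\dd s\le C$.

Since $H_t$ is Lipschitz, the bound on $P_t\partial_x$ makes the iteration a contraction for the norm $\sup_te^{-\nu(T-t)}\|u(t,\cdot)\|_{L^\infty(\Omega\times\RR_+)}$ when $\nu$ is large. The limit solves \eqref{fo:mild} and obeys the same bounds. Finally, $F+p$ is bounded by a constant depending on $N$, so $u_x$ is continuous in $x$ by dominated convergence.
\end{proof}

The influence estimates rest on the following local energy inequality. For an interval $O\subset\RR$, write $\nn v_O^2=\EE\int_0^T\int_O|v|^2\dd x\dd t$.

\begin{lemma}[Local energy estimate]\label{le:energy}
Let $O'\subset O$ be bounded open intervals with $\operatorname{dist}(O',\partial O)\ge\rho>0$. Let $v,G$ be progressively measurable fields with $\nn v_O+\nn G_O<\infty$. Suppose that for $\varphi\in C_c^\infty(O)$ and almost every $t$,
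\[
\langle v_t,\varphi\rangle=\EE_t\int_t^T\Bigl(\frac12\langle v_s,\varphi''\rangle-\langle G_s,\varphi'\rangle\Bigr)ds .
\]
Then there are fields $q^0,\dots,q^N$ on $O'$ such that, for $\varphi\in C_c^\infty(O')$, the right side has martingale part $\sum_j\int\langle q^j,\varphi\rangle\dd W^j$. Moreover, with an absolute constant $C$,
\[
\nn{v_x}_{O'}^2+\sum_{j=0}^N\nn{q^j}_{O'}^2\le C\bigl(\rho^{-2}\nn v_O^2+\nn G_O^2\bigr).
\]
\end{lemma}

\begin{proof}
First mollify $v$ and $G$ in $x$. Martingale representation then gives, for each $x$, the equation $-dv=(\frac12v_{xx}+G_x)\dd t-\sum_jq^j\dd W^j$ with $v_T=0$. Take $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$, $\chi=1$ on $O'$ and $|\chi'|\le C/\rho$. Apply It\^o's formula to $v^2$, multiply by $\chi^2$ and integrate by parts:
\[
\nn{\chi v_x}_O^2+\sum_j\nn{\chi q^j}_O^2\le-\EE\int_0^T\!\!\int\bigl(2\chi\chi'vv_x+2\chi^2v_xG+4\chi\chi'vG\bigr)\dd x\dd t .
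\]
Young's inequality gives the estimate, uniformly in the mollification. We conclude by taking weak limits in $L^2$.
\end{proof}

Extend $u$ and $F+\bar p$ to odd functions on $\RR$. By \eqref{fo:mild} and the method of images, Lemma~\ref{le:energy} applies on every bounded interval with $v=u_x$ and $G=F+\bar p$. From now on $q^j$ denotes the resulting fields, which are even in $x$. Put
\[
\zeta^j(t,x)=\int_0^xq^j(t,x')\dd x'.
\]
Every odd test function is the derivative of an even one. Hence, in the sense of distributions,
\begin{equation}\label{fo:du}
-du=\Bigl(\frac12u_{xx}+F+\bar p\Bigr)dt-\sum_j\zeta^j\dd W^j,
\end{equation}
and all the coefficients are locally square integrable. Let $m_t=\frac12u_x(t,0)+H_t(c_t(0))+r_t(0)$, so that $|m_t|\le Ck_t$. Define
\[
V(t,x)=\EE_t\Bigl[Q+\int_t^Tm_s\dd s\Bigr]+\int_0^xu(t,x')\dd x',\qquad
Z^j(t,x)=Z^j(t,0)+\int_0^x\zeta^j(t,x')\dd x',
\]
where the $Z^j(\cdot,0)$ are the integrands representing $Q+\int_0^Tm_s\dd s$. Integrating \eqref{fo:du} over $[0,x]$ gives \eqref{fo:SHJB} for every $x\ge0$. By \eqref{fo:k},
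\begin{equation}\label{fo:V}
|V(t,x)|\le C(1+x),\qquad\sum_j\EE\int_0^T|Z^j(t,0)|^2\dd t\le C\Lambda .
\end{equation}

\subsection{The Total Influence of the Players}

For $1\le j\le N$ let
\[
y^j_t=\int_0^{\xlo}|q^j(t,x)|\dd x,\qquad z^j_t=\operatorname*{ess\,sup}_{\xlo\le x\le\xhi}\,(x\wedge1)|q^j(t,x)| .
\]

\begin{proposition}[Influence estimate]\label{pr:influence}
We have
\[
\sum_{j=1}^N\EE\int_0^T(y^j_t)^2\dd t\le CN^{-4},\qquad\sum_{j=1}^N\EE\int_0^T(z^j_t)^2\dd t\le C\Lambda^2 .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{le:energy} on $(-1,1)\subset(-2,2)$ gives $\sum_j\nn{q^j}^2_{(-1,1)}\le C\,\EE\int_0^T(k^2+\bar p^2)\dd t\le C2^n$. The first claim follows from the Cauchy--Schwarz inequality, since $\xlo=4^{-n}$.

For the second claim, cover $[\xlo,\xhi]$, up to endpoints, by the intervals $(2^{-l},2^{1-l})$ with $1\le l\le2n$ and $(l,l+1)$ with $1\le l<\xhi$. There are at most $C\Lambda$ of them. Let $O$ be one of them, of length $\rho\le1$, and let $O_1\subset O_2\subset(0,\infty)$ be its neighborhoods of radii $\rho/4$ and $\rho/2$.

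On $O_2$ the term $\bar p$ is constant in $x$, so it drops out of the equation for $u_x$. This is where we use that the bill is linear in the load. Lemma~\ref{le:energy}, with $v=u_x$ and $G=F$, and \eqref{fo:k} give
\begin{equation}\label{fo:first}
\nn{u_{xx}}_{O_1}^2+\sum_j\nn{q^j}_{O_1}^2\le C\rho^{-1}\,\EE\int_0^Tk_t^2\dd t\le C\Lambda\rho^{-1}.
\end{equation}

Before differentiating again we remove the kink of the DR reward. Let
\[
u^r(t,\cdot)=\EE_t\int_t^TP_{s-t}\partial_xr_s\dd s .
\]
Then $|u^r_x|\le C$, and Lemma~\ref{le:energy} gives $\nn{u^r_{xx}}^2_{O_1}\le C\rho^{-1}$. Since $r$ is adapted to the $\FF$-Brownian motion $W^0$, so is $u^r$. Its martingale part therefore does not involve $W^1,\dots,W^N$.

The field $v=(u-u^r)_{xx}$ satisfies the equation of Lemma~\ref{le:energy} on $O_1$ with
\[
G=\partial_x\bigl[H_t'(u+c_t)(u_x+\partial_xc_t)\bigr],\qquad|G|\le C(1+u_x^2+|u_{xx}|).
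\]
The Gagliardo--Nirenberg inequality on an interval of length comparable to $\rho$ reads
\[
\int_{O_1}u_x^4\dd x\le C\|u\|_\infty^2\int_{O_1}u_{xx}^2\dd x+C\rho^{-3}\|u\|^4_\infty .
\]
With \eqref{fo:first}, it gives $\rho^{-2}\nn v_{O_1}^2+\nn G^2_{O_1}\le C\Lambda\rho^{-3}$. For $j\ge1$ the martingale coefficient of $v$ is the distributional derivative $q^j_x$. Lemma~\ref{le:energy} thus yields
\[
\sum_{j\ge1}\nn{q^j_x}_O^2\le C\Lambda\rho^{-3}.
\]
Finally $\rho^2\sup_O|q|^2\le C\rho\int_Oq^2+C\rho^3\int_Oq_x^2$, so that $\sum_{j\ge1}\EE\int_0^T\rho^2\sup_O|q^j|^2\dd t\le C\Lambda$. Since $x\wedge1\le2\rho$ on $O$, summing over the intervals proves the claim.
\end{proof}

Integrating $q^j$, we find for $x,x'\in[0,\xhi]$ and $j\ge1$ that
\begin{gather}
|\zeta^j(t,x)|\le y^j_t+C\Lambda z^j_t,\qquad|Z^j(t,x)|\le|Z^j(t,0)|+C\sqrt\Lambda\,(y^j_t+\Lambda z^j_t),\label{fo:size}\\
|\zeta^j(t,x)-\zeta^j(t,x')|\le y^j_t+C\Lambda z^j_t\,\frac{|x-x'|}{x+x'+\xlo}.\label{fo:modulus}
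\end{gather}
To check \eqref{fo:modulus}, let $x\le x'$, $s=x\vee\xlo$ and $s'=x'\vee\xlo$. The left side is at most $y^j_t+z^j_t(s'-s+\log(s'/s))$. Treating the cases $s'\le2s$ and $s'>2s$ separately, we see that the parenthesis is at most $C\Lambda(s'-s)/s'$. It remains to note that $s'-s\le x'-x$ and $3s'\ge x+x'+\xlo$.

A player can also influence the price of what it has already consumed, because a new record cancels the previous peak. To account for this, write
\[
p_I(t):=\EE_tp_I=\EE p_I+\sum_j\int_0^t\gamma^j_I\dd W^j .
\]
By \eqref{fo:haar}, $\sum_j\sum_I\EE\int_0^T|\gamma^j_I|^2\dd t\le C\Lambda$. We define the \emph{influence} of player $i$ as
\[
\iota_i=\frac1N+\EE\int_0^T\Bigl[Z^i(t,0)^2+y^i_t+\Lambda(y^i_t)^2+\Lambda^3(z^i_t)^2+\Lambda^2\sum_{I\in\cI}\gamma^i_I(t)^2\Bigr]dt .
\]
Proposition~\ref{pr:influence}, \eqref{fo:V} and the Cauchy--Schwarz inequality give
\begin{equation}\label{fo:total}
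\sum_{i=1}^N\iota_i\le C\Lambda^5 .
\end{equation}

\section{Price Taking in Equilibrium}\label{se:proof}

We now fix a player $i$ and prove that $\cR_i\le4\eps_i+C\iota_i$. The field $V$ provides the feedback $\hat\alpha_t(x)=H_t'(u(t,x)+c_t(x))$, which is $Ck_t$-Lipschitz in $x$. The associated Hamiltonian gap satisfies, for $\alpha\in A_t$,
\begin{equation}\label{fo:g}
g_t(x,\alpha):=\frac{\alpha^2}2+\bigl(u(t,x)+c_t(x)\bigr)\alpha-H_t\bigl(u(t,x)+c_t(x)\bigr)\ge\frac12|\alpha-\hat\alpha_t(x)|^2 .
\end{equation}
We write $X=X^i$ and $\alpha=\alpha^i$ for the actual load and control of the player, and we put
\[
\Gamma_t=Z^i(t,X_t)+\sum_{I\in\cI}X_I(t)\gamma^i_I(t).
\]
By \eqref{fo:size} and the definition of $\theta(X)$,
\begin{equation}\label{fo:Gamma}
\EE\int_0^{\theta(X)}\bigl(\Gamma_t^2+\zeta^i(t,X_t)^2\bigr)\dd t\le C\iota_i .
\end{equation}
Below, $O(1/N)$ denotes a quantity bounded in absolute value by $C/N$.

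\begin{lemma}[Cost decompositions]\label{le:decomposition}
\leavevmode
\begin{itemize}
\item[(i)] (Frozen price) Let $X'$ solve \eqref{fo:X} from $X_0$, driven by $W^i$ and a control $\alpha'$. Let $\theta\le\theta(X')$ be a stopping time with $\PP(\theta<T)\le2N^{-4}$. Then the $\PP$-expectation of the cost \eqref{fo:cost} of $(X',\alpha')$ is
\[
V(0,X_0)+\EE\int_0^\theta\bigl[g_t(X'_t,\alpha'_t)+\zeta^i(t,X'_t)\bigr]\dd t+O(1/N).
\]
\item[(ii)] (Reacting price) Suppose that player $i$ deviates in the game to the control $\eta$, and let $\PP^\eta$ be the resulting measure. Then its expected cost is
\[
V(0,X_0)+\EE^\eta\int_0^{\theta(X)}\bigl[g_t(X_t,\eta_t)+\zeta^i(t,X_t)+\Gamma_t(\eta_t-\alpha_t)\bigr]\dd t+O(1/N).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider
\[
\Xi_t=\int_0^tf(s,X'_s,\alpha'_s)\dd s+\sum_{I\in\cI}p_I(t)X'_I(t)+V(t,X'_t).
\]
By \eqref{fo:haar}, the middle term is $\EE_t\int_0^tp_sX'_s\dd s$. Thus $\Xi_0=V(0,X_0)$, and $\Xi_T$ is the cost \eqref{fo:cost} with $p_t\dd t$ in place of $\mu$. Also $|\Xi_t|\le C(1+\sup X')$ by \eqref{fo:V}. By Lemma~\ref{le:local} and the Cauchy--Schwarz inequality, the expected cost is $\EE\,\Xi_\theta+O(1/N)$.

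The drift of the middle term is $\bar p_tX'_t$. For the last term we use \eqref{fo:SHJB} and the It\^o--Wentzell formula. The reflection term vanishes because $u(t,0)=0$, and the covariation between the field and $X'$ contributes $\zeta^i(t,X'_t)\dd t$. Up to time $\theta$ we obtain
\begin{equation}\label{fo:dXi}
\begin{split}
d\Xi_t={}&\bigl[g_t(X'_t,\alpha'_t)+\zeta^i(t,X'_t)\bigr]dt+u(t,X'_t)\dd W^i_t\\
&+\sum_{j=0}^N\Bigl(Z^j(t,X'_t)+\sum_IX'_I(t)\gamma^j_I(t)\Bigr)dW^j_t .
\end{split}
\end{equation}
To justify the formula, extend $V$ evenly, mollify it in $x$ with an even kernel, and apply the formula for smooth fields \cite[Section 3.3]{Kunita}. The drift of $V$ and the fields $V_x,V_{xx}$ are continuous in $x$ and, for fixed $N$, locally bounded. The fields $Z^j,\zeta^j$ are continuous in $x$, and their suprema over bounded intervals belong to $L^2(dt\otimes\PP)$. Dominated convergence therefore removes the mollification. The stopped stochastic integrals are square integrable, and (i) follows.

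(ii) Under $\PP^\eta$, the Brownian motion $W^i$ is replaced by $W^i-\int(\eta-\alpha)\dd t$, and the other components are unchanged. Define $\Xi$ with $(X',\alpha')=(X,\alpha)$, and add to it $\int_0^t[f(s,X_s,\eta_s)-f(s,X_s,\alpha_s)]\dd s$. Since $\PP^\eta\sim\PP$, the identity \eqref{fo:dXi} and the bound on $\Xi$ still hold. Under $\PP^\eta$ the modified process has drift
\[
f(t,X,\eta)-f(t,X,\alpha)+g_t(X,\alpha)+\zeta^i+(u+\Gamma)(\eta-\alpha)=g_t(X,\eta)+\zeta^i+\Gamma(\eta-\alpha).
\]
Its stopped local martingale part is a true $\PP^\eta$-martingale by the Burkholder--Davis--Gundy inequality, because $d\PP^\eta/d\PP\in L^2(\PP)$. We conclude with Lemma~\ref{le:local}, applied under $\PP^\eta$.
\end{proof}

\begin{proposition}[Near-optimal players follow the common feedback]\label{pr:follow}
We have
\[
\EE\int_0^{\theta(X)}g_t(X_t,\alpha_t)\dd t\le2\eps_i+C\iota_i .
\]
\end{proposition}

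\begin{proof}
Write $\theta=\theta(X)$, $g_t=g_t(X_t,\alpha_t)$ and $\zeta_t=\zeta^i(t,X_t)$. Let
\[
\Psi_t(y)=\min_{\eta\in A_t}\bigl\{g_t(X_t,\eta)+y(\eta-\alpha_t)\bigr\}.
\]
This function is $C$-Lipschitz and vanishes at $0$. Choosing $\eta=\hat\alpha_t(X_t)$ and using \eqref{fo:g}, we get
\begin{equation}\label{fo:Psi}
\Psi_t(y)\le|y|\sqrt{2g_t}\le\frac12g_t+y^2 .
\end{equation}
Solve, under $\PP$, the Lipschitz backward equation
\[
Y_t=\int_t^T\one_{\{s<\theta\}}\bigl[\zeta_s+\Psi_s(\Gamma_s+U^i_s)\bigr]ds-\sum_j\int_t^TU^j_s\dd W^j_s .
\]
Its driver is bounded by $\one_{\{s<\theta\}}(|\zeta|+C|\Gamma|+C|U^i|)$. It\^o's formula for $Y^2$, Gronwall's lemma and \eqref{fo:Gamma} give $\EE\int_0^T|U|^2\dd t\le C\iota_i$, with a constant independent of the dimension of $W$.

Let $\eta_t$ be the minimizer in $\Psi_t(\Gamma_t+U^i_t)$ for $t<\theta$, and let $\eta_t=\alpha_t$ afterwards. Taking expectations in the backward equation, first under $\PP^\eta$ and then under $\PP$, yields
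\[
\EE^\eta\int_0^\theta\bigl[g_t(X_t,\eta_t)+\zeta_t+\Gamma_t(\eta_t-\alpha_t)\bigr]dt=Y_0=\EE\int_0^\theta\bigl[\zeta_t+\Psi_t(\Gamma_t+U^i_t)\bigr]dt .
\]
Apply Lemma~\ref{le:decomposition}(ii) to $\alpha$ and to $\eta$, and subtract. The terms in $\zeta$ cancel exactly. The gain from the deviation is at most $\eps_i$, so
\[
\EE\int_0^\theta\bigl[g_t-\Psi_t(\Gamma_t+U^i_t)\bigr]dt\le\eps_i+\frac CN .
\]
The claim follows from \eqref{fo:Psi} and the bounds on $\Gamma$ and $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:price}]
Let $(X',\alpha')$ be any competitor in the definition of $\cR_i$. Put $\theta=\theta(X)\wedge\theta(X')$, $g_t=g_t(X_t,\alpha_t)$ and $g'_t=g_t(X'_t,\alpha'_t)$. By Lemma~\ref{le:decomposition}(i), the competitor saves
\begin{equation}\label{fo:saving}
\EE\int_0^\theta\bigl[g_t-g'_t+\zeta^i(t,X_t)-\zeta^i(t,X'_t)\bigr]dt+O(1/N).
\end{equation}
By \eqref{fo:g} and the Lipschitz bound on $\hat\alpha$, Proposition~\ref{pr:hardy} applies with $e=\sqrt{2g}+\sqrt{2g'}$. Together with \eqref{fo:modulus}, it gives
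\[
\begin{split}
\EE\int_0^\theta|\zeta^i(t,X_t)-\zeta^i(t,X'_t)|\dd t
&\le\EE\int_0^Ty^i_t\dd t+C\Bigl(\Lambda^3\,\EE\int_0^T(z^i_t)^2dt\Bigr)^{1/2}\Bigl(\EE\int_0^\theta(g_t+g'_t)\dd t\Bigr)^{1/2}\\
&\le\EE\int_0^\theta(g_t+g'_t)\dd t+C\iota_i .
\end{split}
\]
Thus \eqref{fo:saving} is at most $2\EE\int_0^{\theta(X)}g_t\dd t+C\iota_i$. By Proposition~\ref{pr:follow}, $\cR_i\le4\eps_i+C\iota_i$. Summing over $i$ and using \eqref{fo:total} completes the proof.
\end{proof}

\begin{remark}[Several classes]
Suppose that the players form $m$ classes, and that the coefficients of the dynamics and of the running cost are common only within each class. The argument for player $i$ involves the other players only through the price and through $W$. We may therefore run it once for each class, with that class's normalization and field $V$. Theorems \ref{th:price} and \ref{th:welfare} then hold with $C$ replaced by the sum of the $m$ constants, and with the smallest $\beta$ on the left of Theorem~\ref{th:welfare}.
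\end{remark}

\section{Implications in Two Solvable Cases}

In this section we use the CP tariff \eqref{fo:CP} with no common noise and with
\begin{equation}\label{fo:example}
\lambda=a=b=\Pi=0,\qquad\sigma=\beta=\kappa=w_i=1,\qquad A=[-2,2].
\end{equation}
All loads start at $\ellbar+c_0\sqrt{\log N}$, where $c_0$ is large enough in terms of $T$. We measure them from this initial value, which only subtracts constants from the costs. Under any profile, the probability that some load reaches the floor is $O(N^{-10})$. By the Cauchy--Schwarz inequality, removing the floor changes $\cC$ and each $J^i$ by $O(N^{-4})$, uniformly in the profile. In the proofs we may thus take $L^i=\xi^i$.

The planner's problem is then solved by the classical entropy formula; see \cite{Follmer}. Let $\PP^*$ have density proportional to $e^{-\Phi(S)}$ with respect to $\PP^0$. The peak time is almost surely unique in both examples, so the Malliavin derivative of $\Phi(S)$ in each coordinate is $\one_{\{t<\tau\}}$. The Clark--Ocone formula gives $\PP^*=\PP^{\delta^*}$, where all the players use the control $\delta^*_t=-\PP^*(\tau>t\,|\,\cF_t)\in[-1,0]$. Since $\cC(\delta)=\operatorname{Ent}(\PP^\delta|\PP^0)+\EE^\delta\Phi(S)$, we have
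\begin{equation}\label{fo:entropy}
\cC^*=-\log\EE^0e^{-\Phi(S)},\qquad
\cC(\delta)-\cC^*=\operatorname{Ent}(\PP^\delta|\PP^*)=\frac12\sum_i\EE^\delta\int_0^T|\delta^i_t-\delta^*_t|^2\dd t .
\end{equation}

\subsection{A Flattened Peak}

Take $T=1$, $\cT=[0,1]$ and $D_t=N(t-t^2/2)$. Completing the square and integrating by parts, we get
\begin{equation}\label{fo:square}
\cC(\delta)=\frac N6+\EE^\delta\Bigl[\frac12\sum_i\int_0^1(\delta^i_t+1-t)^2dt+\max_tS_t-\int_0^1S_t\dd t\Bigr].
\end{equation}
In the mean field approximation, the control $t-1$ makes the system load exactly flat, and the total cost is $N/6$. Let $-\mathfrak a=-2.338\ldots$ be the first zero of the Airy function.

\begin{proposition}\label{pr:plateau}
In this example, every profile with $\sum_i\eps_i(\delta)\le1$ satisfies
\[
\cC(\delta)=\frac N6+\mathfrak a\Bigl(\frac N2\Bigr)^{1/3}+O\bigl((\log N)^5\bigr).
\]
On the other hand, there is $c>0$ such that, for large $N$, every profile in which each player uses only the history of its own load satisfies $\cC(\delta)\ge N/6+c\sqrt N$.
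\end{proposition}

\begin{proof}
Let $\tilde S$ be a driftless Brownian motion with variance $N$ per unit time, and let $M=\max_{[0,1]}\tilde S$. The Cameron--Martin formula gives
\[
e^{N/6}\,\EE^0e^{-\Phi(S)}=\EE\,e^{-\int_0^1(M-\tilde S_t)dt}
=\int_0^\infty\EE\bigl[e^{-\int_0^1(x-\tilde S_t)dt}\,\one_{\{M<x\}}\bigr]dx .
\]
This Laplace transform appears in the work of Majumdar and Comtet \cite{MajumdarComtet}, whose method we follow. Let $s=(N/2)^{1/3}$, and let $\cH=-\partial_y^2+y$ on $(0,\infty)$ with Dirichlet boundary condition. By the Feynman--Kac formula and the change of variable $x=sy$, the right side equals
\[
s\int_0^\infty e^{-s\cH}1\dd y=s\,\bigl\langle e^{-\cH/2}1,\,e^{-(s-1)\cH}e^{-\cH/2}1\bigr\rangle .
\]
The function $e^{-\cH/2}1$ is positive and decays exponentially. The lowest eigenvalue of $\cH$ is $\mathfrak a$, with a positive eigenfunction. The expression therefore lies between two positive multiples of $se^{-\mathfrak as}$. Hence $\cC^*=N/6+\mathfrak as+O(\log N)$, and Theorem~\ref{th:welfare} gives the first claim.

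For the second claim, let $\psi=\one_{[0,1/2)}-\one_{[1/2,1]}$ and $Y=\int_0^1\psi S\dd t$. Then $\max S-\int_0^1S\dd t\ge|Y|$. Up to a constant, $Y$ is the sum of the variables $Y_i=\int_0^1\psi\,\xi^i\dd t$. For a profile of the stated kind, these are independent and have uniformly bounded fourth moments. The law of each $\xi^i$ has a density with respect to Wiener measure which is uniformly bounded in $L^2$. So $Y_i$ lies in any given interval of length $\rho$ with probability at most $C\sqrt\rho$, and its variance is bounded below. By H\"older's inequality,
\[
2\EE^\delta|Y|\ge\EE^\delta|Y-\EE^\delta Y|\ge\frac{(\operatorname{Var}Y)^{3/2}}{(\EE^\delta|Y-\EE^\delta Y|^4)^{1/2}}\ge c\sqrt N .
\]
We conclude by \eqref{fo:square}.
\end{proof}

The second claim covers the mean field strategy, and also any strategy obtained by penalizing a data center's own running maximum. Equilibria do better than all of these, because the players react to the fluctuations of the system load.

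\subsection{Optimality of the Bound}

Now take two eligible dates, $\cT=\{0,T\}$, and $D_t=Nt/2$. This is a noisy analogue of the two-period setting of \cite{ChenSethuramanXu}. Here $\Phi(S)=S_T^+$, and player $i$ pays $\xi^i_T\one_{\{S_T>0\}}$. Under the planner's policy a typical load falls by $T/2$. Most players then prefer the peak to occur at time $T$, and are tempted to raise their load at the last moment.

\begin{proposition}\label{pr:lower}
In this example, if $T$ is large enough, there is $c>0$ such that for all large $N$, every profile with $\sum_i\eps_i(\delta)\le1$ satisfies $\cC(\delta)-\cC^*\ge c$.
\end{proposition}

\begin{proof}
In this proof $C$ is independent of $T$ and $N$. Let $t_0=T-1/N$, let $W^*$ be the Brownian motion of $\PP^*$, and put $\Sigma^*=\sum_i(W^{*i}_T-W^{*i}_{t_0})$.

Under $\PP^*$, the law of $S$ is that of a driftless Brownian motion with variance $N$ per unit time, reweighted by $e^{S_T/2-S_T^+}=e^{-|S_T|/2}$. For a standard Gaussian variable $G$, let
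\[
m(r,x)=\EE\,e^{-|x+\sqrt rG|/2},\qquad
\pi(r,x)=\frac{\EE\bigl[e^{-|x+\sqrt rG|/2}\one_{\{x+\sqrt rG>0\}}\bigr]}{m(r,x)} .
\]
Then $\PP^*(S_T>0\,|\,\cF_t)=\pi(N(T-t),S_t)$. We have $\pi_x>0$, since $r\pi_x$ is the covariance of $y$ and $\one_{\{y>0\}}$ under a law with a positive density. As $N\to\infty$, the density of $S_{T-r/N}$ converges pointwise to the probability density $m(r,\cdot)/4$. It\^o's isometry and Fatou's lemma give
\begin{equation}\label{fo:pivotal}
\liminf_{N\to\infty}\EE^*\bigl[\one_{\{S_T>0\}}\Sigma^*\bigr]\ge c_1:=\frac14\int_0^1\!\!\int_\RR\pi_x(r,x)m(r,x)\dd x\dd r>0,
\end{equation}
and $c_1$ does not depend on $T$.

Suppose that the claim fails. Then along a sequence $N\to\infty$ there are profiles $\delta$ with $\sum_i\eps_i\le1+o(1)$ and $\cC(\delta)-\cC^*\to0$. Write $\PP=\PP^\delta$. By \eqref{fo:entropy} and Pinsker's inequality,
\begin{equation}\label{fo:close}
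\sum_i\EE\int_0^T|\delta^i_t-\delta^*_t|^2\dd t\to0,\qquad\|\PP-\PP^*\|_{TV}\to0 .
\end{equation}
Let player $i$ deviate to $\delta^i+\eta^i$, where $\eta^i_t=\one_{\{t>t_0,\ \delta^i_t\le1\}}$, and let $d_i$ be the change in its cost. The density process of this deviation is the stochastic exponential $\cE^i$ of $\int\eta^i\dd W^i$. It equals $1$ up to time $t_0$, and $\|\cE^i_t-1\|_4\le CN^{-1/2}$. The running cost changes by at most $2/N$, and $\|\xi^i_T-\xi^i_{t_0}\|_2\le CN^{-1/2}$. With $\chi_i=\xi^i_{t_0}+T/2$, we obtain
\begin{equation}\label{fo:sumd}
\sum_id_i\le C+\EE\Bigl|\sum_i(\cE^i_T-1)\chi_i\Bigr|-\frac T2\,\EE\Bigl[\one_{\{S_T>0\}}\sum_i(\cE^i_T-1)\Bigr].
\end{equation}

The variables $\cE^i_T-1$ are orthogonal given $\cF_{t_0}$. The middle term is therefore at most $C(N^{-1}\sum_i\EE\chi_i^2)^{1/2}$. Denoting averages over the players by a bar, we have
\[
\chi_i=(W^i_{t_0}-\bar W_{t_0})+\int_0^{t_0}(\delta^i_t-\bar\delta_t)\dd t+\frac{S_{t_0}+1/2}N .
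\]
The second term tends to zero in mean square, on average over $i$, by \eqref{fo:close} and because $\delta^*$ is common to all players. The third term has bounded fourth moments for fixed $T$. It tends to zero in probability, since $S_{t_0}$ is tight under $\PP^*$ and hence under $\PP$. The middle term of \eqref{fo:sumd} is thus at most $C\sqrt T+o(1)$.

Since $\delta^*\le0$, \eqref{fo:close} gives $\sum_i\EE\int_{t_0}^T(1-\eta^i_t)\dd t\to0$. Hence $\sum_i(\cE^i_T-1)=\sum_i\int_{t_0}^T\cE^i\eta^i\dd W^i$ differs from $\sum_i(W^i_T-W^i_{t_0})$ by $o(1)$ in $L^2$. The latter sum differs from $\Sigma^*$ by $\sum_i\int_{t_0}^T(\delta^*-\delta^i)\dd t$, which is also $o(1)$ in $L^2$ by \eqref{fo:close}. The variable $\Sigma^*$ is bounded in $L^2$ under both measures, so \eqref{fo:close} transfers \eqref{fo:pivotal} to $\PP$. We conclude that
\[
\limsup_{N\to\infty}\sum_id_i\le C+C\sqrt T-\frac{c_1T}2 .
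\]
For $T$ large this is less than $-2$, which contradicts $\sum_id_i\ge-\sum_i\eps_i$.
\end{proof}

The factor $(\log N)^5$ in Theorem~\ref{th:welfare} therefore cannot be replaced by a quantity tending to zero. We do not know whether it can be replaced by a constant.

\appendix
\section{Existence of Approximate Equilibria}\label{se:existence}

We use the following case of a theorem of Hamad\`ene, Lepeltier and Peng \cite{HLP}. Consider a system of backward equations driven by $\xi$ on $[0,t']$, whose generator is a continuous function of the martingale integrand with linear growth, and whose terminal value is a bounded Borel function of $\xi_{t'}$. Then the system has a square-integrable solution $(Y,U)$ in which $Y_t$ is a Borel function of $(t,\xi_t)$.

\begin{proposition}
For every $N$, every price rule and every $\eps>0$, there is a profile $\delta\in\cA^N$ with $\sum_i\eps_i(\delta)\le\eps$.
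\end{proposition}

\begin{proof}
The costs have the form $J^i(\delta)=\EE^\delta[\int_0^T(c^i_t\delta^i_t+\frac\beta2(\delta^i_t)^2)\dd t+G^i]$, where $c^i$ and $G^i$ are square integrable under $\PP^0$ and do not depend on $\delta$. For fixed $N$, the densities $d\PP^\delta/d\PP^0$ are bounded in $L^2$. Approximating $c^i$ and $G^i$ in $L^2$ therefore approximates $J^i$ uniformly in $\delta$. It suffices to find an exact equilibrium for a dense class of data.

Take a grid $0=t_0<\dots<t_m=T$ and a finite Borel partition of the state space of $\xi$. Let $\cG_k$ be the finite $\sigma$-field recording the cells which contain $\xi_{t_1},\dots,\xi_{t_k}$. We may assume that $G^i$ is $\cG_m$-measurable, and that $c^i$ is constant in time and $\cG_k$-measurable on $[t_k,t_{k+1})$. Consider the system
\[
-dY^i_t=\Bigl[c^i_t\delta^i_t+\frac\beta2(\delta^i_t)^2+\frac1\sigma\sum_{j=1}^NU^{ij}_t\delta^j_t\Bigr]dt-U^i_t\cdot d\xi_t,\qquad Y^i_T=G^i,
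\]
where $\delta^j_t$ is the projection of $-(c^j_t+U^{jj}_t/\sigma)/\beta$ onto $A$.

We solve it backwards along the grid. Suppose that, on each atom of $\cG_k$, the vector $Y_{t_{k+1}}$ is a bounded Borel function of $\xi_{t_{k+1}}$. For each atom, apply the cited theorem with this terminal function and with the constants $c^j$ of the atom, and use the solution on that atom during $[t_k,t_{k+1}]$. By Girsanov's theorem $Y$ is a conditional expectation of bounded costs, so it is bounded. On each atom of $\cG_{k-1}$, the vector $Y_{t_k}$ is then a bounded Borel function of $\xi_{t_k}$, and the induction continues.

Finally, $\delta^i_t$ minimizes $\alpha\mapsto(c^i_t+U^{ii}_t/\sigma)\alpha+\beta\alpha^2/2$ over $A$. Taking expectations under $\PP^{(\eta,\delta^{-i})}$ gives $J^i(\eta,\delta^{-i})\ge Y^i_0=J^i(\delta)$ for every $\eta\in\cA$.
\end{proof}

\end{document}
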